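# Near-Optimal Sample Complexity for Influence Maximization from Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence maximization from samples (IMS) asks for $k$ influential seeds in an unknown network on $n$ nodes, given only passively observed cascades. Suppose that each cascade has independent seeds, $O(k)$ of them in expectation, with seeding probabilities in $[\gamma,1-\gamma]$. Under the independent cascade model, Zhang, Chen, Sun and Zhang obtained a constant approximation on arbitrary networks from $\tilde O(n^8/(k^2\gamma^3))$ cascades. We give a polynomial-time algorithm with at least the same ratio that needs $\tilde O(n^2/\gamma)$ cascades. A second algorithm, which runs in exponential time, needs $\tilde O((1+k\Gamma)n/\gamma)$ cascades when all seeding probabilities are at most $\Gamma\le 1/2$. We also prove that every constant approximation needs $\Omega(n/\gamma)$ cascades for $\log n\ll k\ll n$. In particular, for uniform seeding and $\log n\ll k\le\sqrt n$, the sample complexity of IMS is $\tilde\Theta(n^2/k)$, where the earlier bound was $\tilde O(n^{11}/k^5)$.

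*Keywords:* influence maximization, optimization from samples, sample complexity, reverse reachable sets

## 1. Introduction

In influence maximization, one activates at most $k$ *seeds* in a social network so that the resulting cascade is as large as possible in expectation. If the network is known and follows the *independent cascade* (IC) model, a $(1-1/e-\varepsilon)$-approximation can be computed in polynomial time (Kempe et al., 2003), and a ratio above $1-1/e$ is NP-hard to achieve (Feige, 1998). Often the network is hidden and only records of past cascades exist. Zhang et al. (2021) formalized this situation as *influence maximization from samples* (IMS).

Their main result (Theorems 4 and 5 of that paper) assumes nothing about the network. It assumes that each node $u$ is a seed independently with an unknown probability $q_u\in[\gamma,1-\gamma]$, where $\sum_uq_u\le ck$, and it obtains a constant approximation from $\tilde O(n^8/(k^2\gamma^3))$ cascades. Here and below, $\tilde O$ hides logarithmic factors and treats $c$, the accuracy and the failure probability as constants. They left the reduction of this bound as their first open problem. We study the following question.

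> **Sample complexity of IMS.** How many cascades are necessary and sufficient for a constant approximation on every IC network?

We prove three results.

First, $\tilde O(n^2/\gamma)$ cascades suffice in polynomial time, under the same assumptions and with at least the same ratio (Theorem 1). The algorithm does not reconstruct the network. It samples reverse reachable sets directly from the data.

Second, $\tilde O((1+k\Gamma)n/\gamma)$ cascades suffice if $q_u\le\Gamma\le1/2$ for all $u$ and running time is unrestricted (Theorem 2). This algorithm uses signed estimates of marginal gains, in which the errors made at different nodes cancel. The main step is a variance bound that holds however deep the cascades are.

Third, $\Omega(n/\gamma)$ cascades are necessary for any constant ratio when $\log n\ll k\ll n$, even if $\Gamma=ck/n$ (Theorem 3). The second bound is therefore optimal up to logarithmic factors when $\Gamma=ck/n$ and $\log n\ll k\le\sqrt n$. Both algorithms read only the first step of each cascade, while the lower bound allows entire cascades to be read.

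| | Cascades | Case $q_u\equiv ck/n$ | Time |
|---|---|---|---|
| Zhang et al. (2021) | $\tilde O(n^8/(k^2\gamma^3))$ | $\tilde O(n^{11}/k^5)$ | polynomial |
| Theorem 1 | $\tilde O(n^2/\gamma)$ | $\tilde O(n^3/k)$ | polynomial |
| Theorem 2 | $\tilde O((1+k\Gamma)n/\gamma)$ | $\tilde O(n^2/k+nk)$ | exponential |
| Theorem 3 | $\Omega(n/\gamma)$ | $\Omega(n^2/k)$ | any |

### 1.1. Related Work

Balkanski et al. (2017) introduced optimization from samples and proved that coverage functions cannot be maximized within a constant factor from sampled values. Our lower bound borrows their idea of good and bad parts that agree on small sets. Chen et al. (2020) avoided their impossibility result with structured samples, and Zhang et al. (2021) extended this to IC networks. Both papers use a sampled seed set to cover whatever cannot be learned, and so do we.

The closest later result is due to Liu et al. (2025). Using pessimistic edge estimates, they need $\tilde O(n^2d_{\max}^2/(\eta_0\gamma^3))$ cascades. Here $d_{\max}$ is a maximum degree, and $\eta_0$ is a lower bound on the probability that a relevant node is inactive after one step. This restricts the network, since $\eta_0$ can be exponentially small. Our first algorithm is also pessimistic, but its bound involves neither parameter and saves a further factor $\gamma^{-2}$. Sadeh et al. (2020) and Spaeh et al. (2026) count simulations of the whole live-edge graph, which are far more informative than cascades.

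Reverse reachable sets are due to Borgs et al. (2014). Cutting a search short because a few random seeds will cover it appears in Eckles et al. (2019) and Zhang (2026). The multiplicative updates in our second algorithm follow parallel algorithms for positive linear programs (Luby and Nisan, 1993; Young, 2001).

### 1.2. Organization

Section 2 fixes the model and the tools. Section 3 gives the two algorithms, and Section 4 proves the lower bound. Section 5 lists open problems.

## 2. Preliminaries

**Social network and diffusion model.** A network is a directed graph $G=(V,E,p)$ with $|V|=n\ge2$. In the IC model, a newly active node $u$ has one chance to activate each out-neighbor $v$, and succeeds independently with probability $p_{uv}$. Equivalently, each edge is *live* independently with probability $p_{uv}$, and the set $S_\tau$ of nodes active at time $\tau$ consists of those within $\tau$ live edges of the seed set $S_0$. The influence spread $\sigma(S)$ is the expected number of nodes reachable from $S$. It is monotone and submodular. Let $S^*$ be an optimal set of size $k\le n$, and let $\mathrm{OPT}=\sigma(S^*)\ge k$.

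**The sampling setting.** We observe independent cascades whose seed sets contain each node $u$ independently with probability $q_u$. Our assumption is Assumption 2 of Zhang et al. (2021).

**Assumption 1.** *For some $c>0$ and $\gamma\in(0,1/2]$, we have $\sum_uq_u\le ck$ and $\gamma\le q_u\le1-\gamma$ for all $u\in V$.*

**Notations.** Let $X_i$ and $O_i$ be the active sets of cascade $i$ at times $0$ and $1$. Put $\chi_B(R)=\mathbf 1[B\cap R=\emptyset]$ and $\bar\chi_B=1-\chi_B$. Let $B_a$ consist of $a$ and its live out-neighbors. These random sets are independent. Define
$$h_a(R)=\mathbb E\,\chi_{B_a}(R),\qquad r_a(R)=1-h_a(R),\qquad \pi(R)=\Pr[S_1\cap R=\emptyset]=\prod_a\bigl(1-q_ar_a(R)\bigr).$$
The *reverse reachable set* $R_w$ consists of the nodes with a live path to $w$, and $R_Z=\bigcup_{w\in Z}R_w$. Thus $\sigma(S)=\sum_w\Pr[S\cap R_w\ne\emptyset]$. The letter $K$ denotes a sufficiently large absolute constant, which may differ between occurrences.

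**Concentration bounds.** We use two standard facts.

**Lemma 1** (Bernstein's inequality). *Let $X$ be a sum of independent $\{0,1\}$-valued variables with $\operatorname{Var}X\le v$. For $x>0$, each of $\Pr[X-\mathbb EX\ge x]$ and $\Pr[X-\mathbb EX\le-x]$ is at most $\exp(-x^2/(2v+x))$.*

**Lemma 2** (Hoeffding, 1948; Efron and Stein, 1981). *A bounded function $f$ of independent variables $(Y_b)$ has a decomposition $f=\sum_Df_D$, where $f_D$ depends only on $(Y_b)_{b\in D}$ and has mean zero in each of these variables. Components with different index sets are orthogonal, and $\mathbb E\operatorname{Var}_{Y_b}f=\sum_{D\ni b}\mathbb Ef_D^2$. In particular, $\operatorname{Var}f\le\sum_b\mathbb E\operatorname{Var}_{Y_b}f$.*

## 3. Algorithms under the IC Model

Section 3.1 develops the tools common to both algorithms, which are presented in Sections 3.2 and 3.3. Throughout, Assumption 1 holds and $\varepsilon,\delta\in(0,1)$. As in Zhang et al. (2021), we assume $k\ge\frac3c\ln\frac3\delta$. We set
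$$\alpha=\left(\frac{\varepsilon\delta}{24(1+c)}\right)^2 .$$

### 3.1. Reverse Reachable Sets from One-Step Observations

The value $h_a(R)$ can be read from the cascades that miss $R$ in their first step. For a singleton $R$, the next identity is a form of Lemma 3 of Zhang et al. (2021).

**Lemma 3.** *Let $a\notin R$. Given $S_1\cap R=\emptyset$ and any value of $S_0\setminus\{a\}$, the odds of the event $a\in S_0$ are $h_a(R)\,q_a/(1-q_a)$.*

*Proof.* The event $S_1\cap R=\emptyset$ is the intersection over $b$ of the independent events "$b\notin S_0$ or $B_b\cap R=\emptyset$". The event for $b=a$ holds together with $a\in S_0$ with probability $q_ah_a(R)$, and together with $a\notin S_0$ with probability $1-q_a$. ∎

The functions $h_a$ determine the law of reverse reachable sets. A *chain* is a sequence $C=(C_0\subsetneq\dots\subsetneq C_m)$ of nonempty node sets, and we put $C_{-1}=\emptyset$. For a family $y=(y_a)_{a\in V}$ of real set functions, let
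$$P_y(C)=\prod_{a\in C_0}y_a(\emptyset)\ \prod_{j=1}^m\prod_{a\in C_j\setminus C_{j-1}}\bigl(y_a(C_{j-2})-y_a(C_{j-1})\bigr)\prod_{a\notin C_m}y_a(C_m).$$
This expression is linear in each $y_a$. By independence of the sets $B_a$, a reverse breadth-first search from $C_0$ produces $C$ with probability $P_h(C)$.

For nonincreasing functions $y_a$, define the *threshold search* from $Z$ as follows. Draw independent uniform $U_a\in[0,1]$ and start with $R=Z$. Repeatedly add all $a\notin R$ with $U_a>y_a(R)$. The result, called the *$y$-closure* of $Z$, is the smallest $R\supseteq Z$ with $U_a\le y_a(R)$ for all $a\notin R$. If $y_a\ge0$ and $y_a(\emptyset)=1$, the search produces $C$ with probability $P_y(C)$. So the $h$-closure of $Z$ has the law of $R_Z$.

**Lemma 4.** *Let $R=R_Z$ with $Z\neq\emptyset$. For every $s\in[0,1)^V$,*
$$\mathbb E\left[\frac{\prod_{a\in R}(1-s_a)}{\prod_{a\notin R}(1-s_ar_a(R))}\right]\le1.$$
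*In particular, for $H\subseteq V$, the variable $Y_H(R)=\frac12\bigl(\sum_{a\in H}r_a(R)-3|H\cap R|\bigr)$ satisfies $\mathbb Ee^{Y_H(R)}\le1$.*

*Proof.* Put $y_a=h_a/(1-s_ar_a)$. The map $x\mapsto x/(1-s_a+s_ax)$ fixes $0$ and $1$, and its derivative is at least $1-s_a$ on $[0,1]$. Hence $P_y(C)$ is at least $P_h(C)$ times the displayed ratio at $R=C_m$. The values $P_y(C)$ sum to $1$ over the chains starting at $Z$, which proves the first claim. For the second, take $s=\frac12\mathbf 1_H$, and use $r_a(R)=1$ for $a\in R$ and $\frac12+\ln2\le\frac32$. ∎

If $\pi(R)\le\alpha$, few cascades miss $R$ and Lemma 3 is of little use. Such sets can instead be covered by one sampled seed set. Define
$$\sigma^+(T)=\sum_w\Pr[T\cap R_w\ne\emptyset\text{ or }\pi(R_w)\le\alpha].$$
We set aside one cascade, with seed set $X_0$. The procedure $\mathrm{Complete}(T)$ returns a uniformly random $k$-subset of $T\cup X_0$, or the whole set if it has at most $k$ nodes.

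**Lemma 5.** *With probability at least $1-2\delta/3$, we have $|X_0|\le2ck$, and every $T$ with $|T|\le k$ satisfies*
$$(1+2c)\,\mathbb E\,\sigma(\mathrm{Complete}(T))\ge\sigma(T\cup X_0)\ge\sigma^+(T)-\tfrac\varepsilon2\mathrm{OPT}.$$

*Proof.* Fix $w$. Put $P=\prod_{a\in R_w}(1-q_a)=\Pr[X_0\cap R_w=\emptyset\mid R_w]$ and $P'=\pi(R_w)/P\le1$. If $PP'\le\alpha$, then $P\le\sqrt\alpha$ or $P'\le\sqrt\alpha$. Since $\sqrt\alpha\le1/2$,
$$P\cdot\mathbf 1[\pi(R_w)\le\alpha]\le2\sqrt\alpha\,(1-P)+2\sqrt\alpha\,(P/P'-P).$$
Lemma 4 gives $\mathbb E[P/P']\le1$, so the right side has mean at most $4\sqrt\alpha\,\mathbb E[1-P]$. Therefore the loss
$$\sum_w\Pr[\pi(R_w)\le\alpha,\ X_0\cap R_w=\emptyset\mid X_0]$$
has mean at most $4\sqrt\alpha\,\mathbb E\sigma(X_0)\le4\sqrt\alpha(1+c)\mathrm{OPT}=\varepsilon\delta\,\mathrm{OPT}/6$. Here we used $\sigma(S)\le\lceil|S|/k\rceil\mathrm{OPT}$.

By Markov's inequality, the loss is at most $\varepsilon\,\mathrm{OPT}/2$ with probability $1-\delta/3$. This gives the second inequality. By Lemma 1, $|X_0|\le2ck$ with probability at least $1-e^{-ck/3}\ge1-\delta/3$. The first inequality then follows from submodularity. ∎

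### 3.2. IMS in Polynomial Time

Algorithm 1 runs the threshold search with pessimistic estimates of $h$. Given $t$ cascades, put
$$I_R=\{i:O_i\cap R=\emptyset\},\qquad o_a(R)=\frac{|\{i\in I_R:a\in X_i\}|}{|\{i\in I_R:a\notin X_i\}|},\qquad\hat h_a(R)=\frac{o_a(R)}{o_a(\emptyset)},$$
with $\hat h_a(R)=1$ if a denominator vanishes.

> **Algorithm 1: IMS by reverse search**
>
> 1. Set $\eta=\varepsilon/(16n)$. Repeat the following search $\theta=\lceil Kn\varepsilon^{-2}\ln(n/\delta)\rceil$ times, always on the same cascades.
>    - Draw a uniform $w\in V$ and fresh thresholds $U_a$. Set $R=\{w\}$.
>    - If $|I_R|<\alpha t/2$, *discard* the search. Otherwise add all $a\notin R$ with $U_a>\hat h_a(R)+\eta$. Repeat this step until nothing is added, and then record $R$.
> 2. Use a $\kappa$-approximation algorithm for maximum coverage to choose a set $T$ of $k$ nodes hitting as many recorded sets as possible.
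> 3. Return $S^A=\mathrm{Complete}(T)$.

The greedy algorithm gives $\kappa=1-1/e$ in polynomial time. The sets visited by a search depend on the data, and a union bound over all sets would cost up to a factor $n$. We avoid it by leaving out one node at a time.

**Lemma 6.** *In one search, all values $\hat h_a(R)$ that are used lie within $\eta$ of $h_a(R)$, except with probability $2n^2\exp(-\alpha\gamma\eta^2t/384)$.*

*Proof.* Fix $w$, the thresholds, and $a\ne w$. Let $C_0,C_1,\dots$ be the sets visited by the search that never adds $a$. The actual search uses $\hat h_a$ only on these sets.

Fix $j$ and $R\not\ni a$, and condition on $\mathcal G=(X_i\setminus\{a\},\,O_i\cap R)_{i\le t}$. As long as the current set lies in $R$, the next step of the modified search is determined by $\mathcal G$. So $\mathcal G$ determines both $I_R$ and the event $C_j=R$. By Lemma 3, the indicators $\mathbf 1[a\in X_i]$, $i\in I_R$, are conditionally independent with a common mean $q'\le q_a$, whose odds are $h_a(R)q_a/(1-q_a)$.

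Let $\xi=\eta/8$ and $v=\min\{q_a,1-q'\}$. Then $\max\{\gamma,q'(1-q')\}\le v\le2q_a(1-q')$. Suppose $|I_R|\ge\alpha t/2$. By Lemma 1, the empirical mean is within $\xi v$ of $q'$, except with conditional probability $2\exp(-\alpha\gamma\eta^2t/384)$. In that case
$$\left|o_a(R)-\frac{h_a(R)q_a}{1-q_a}\right|\le\frac{\xi v}{(1-\xi)(1-q')^2}\le\frac{3\xi q_a}{1-q_a}.$$
The events $C_j=R$ are disjoint, so the same failure bound holds at the random set $C_j$. It also holds at $R=\emptyset$. When both estimates are accurate, $|\hat h_a(C_j)-h_a(C_j)|\le6\xi/(1-3\xi)\le\eta$. A union bound over at most $n^2$ estimates finishes the proof. ∎

The next lemma bounds the price of pessimism. Let $R_w^-$ be the $(h+2\eta)$-closure of $\{w\}$, and put $\sigma^-(S)=\sum_w\Pr[S\cap R_w^-\ne\emptyset]$.

**Lemma 7.** *For every $S\subseteq V$, $\sigma^-(S)\ge(1-4n\eta)\sigma(S)$.*

*Proof.* Replace the functions $h_a$ by $h_a+2\eta$ one at a time. When replacing $h_a$ with $a\ne w$, fix the other thresholds. Let $R'$ be the closure of $\{w\}$ when $a$ is forbidden, and let $R''$ be the closure of $\{w,a\}$. The closure of $\{w\}$ is $R''$ if $U_a$ exceeds the value of $a$'s function at $R'$, and is $R'$ otherwise.

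So the replacement has an effect with probability at most $2\eta$, and it matters only if $S$ meets $R''$. The set $R''$ lies in the $h$-closure of $\{w,a\}$. The hitting probability thus drops by at most $2\eta\bigl(\Pr[S\cap R_w\ne\emptyset]+\Pr[S\cap R_a\ne\emptyset]\bigr)$. Sum over $a$ and $w$. ∎

**Theorem 1.** *Under Assumption 1, let $k\ge\frac3c\ln\frac3\delta$ and*
$$t\ge\frac{K(1+c)^2}{\varepsilon^4\delta^2}\cdot\frac{n^2}\gamma\ln\frac n{\varepsilon\delta}.$$
*With probability at least $1-\delta$, Algorithm 1 satisfies $\mathbb E\,\sigma(S^A)\ge\frac{\kappa-\varepsilon}{1+2c}\mathrm{OPT}$, where the expectation is over line 3.*

*Proof.* For each search, let $R_w$ and $R_w^-$ be the closures defined by its root and thresholds. These pairs are i.i.d. and independent of the cascades. If $\pi(R_w)>\alpha$, then $|I_{R_w}|\ge\alpha t/2$ except with probability $e^{-\alpha t/10}$. With probability $1-\delta/6$, this implication and the conclusion of Lemma 6 hold in all $\theta$ searches. Assume so.

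Since $h_a\le\hat h_a+\eta\le h_a+2\eta$ on the visited sets, each search stays inside $R_w$, and a recorded set contains $R_w^-$. A discarded search has $|I_{R_w}|<\alpha t/2$, and hence $\pi(R_w)\le\alpha$. Let $\theta_0$ be the number of discarded searches, and let $\mathrm{cov}(S)$ be the number of recorded sets hit by $S$. Counting searches, we get
$$\#\{T\cap R_w\ne\emptyset\text{ or }\pi(R_w)\le\alpha\}\ge\theta_0+\mathrm{cov}(T)\ge\kappa\bigl(\theta_0+\mathrm{cov}(S^*)\bigr)\ge\kappa\,\#\{S^*\cap R_w^-\ne\emptyset\}.$$

After scaling by $n/\theta$, the outer counts are empirical versions of $\sigma^+(T)$ and $\sigma^-(S^*)$. For a fixed set whose true value is at most $\mathrm{OPT}$, the error exceeds $\varepsilon\,\mathrm{OPT}/8$ with probability at most $2\exp(-\theta\varepsilon^2k/(192n))$. There are at most $n^k$ sets of size $k$, so with probability $1-\delta/6$ no such error occurs. Then either $\sigma^+(T)>\mathrm{OPT}$, or by Lemma 7,
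$$\sigma^+(T)\ge\kappa\,\sigma^-(S^*)-\tfrac\varepsilon4\mathrm{OPT}\ge\bigl(\kappa-\tfrac\varepsilon2\bigr)\mathrm{OPT}.$$
Lemma 5 completes the proof. ∎

**Discussion.** Our ratio is at least the ratio $\min\{\frac1{2c},1\}\frac{\kappa-\varepsilon}2$ in Theorem 4 of Zhang et al. (2021). For $c=\varepsilon<1/3$, one can run line 2 with budget $k-|X_0|$ and return $T\cup X_0$. The proof then applies with $(1-2\varepsilon)\kappa$ in place of $\kappa$. It gives the ratio $\kappa-3\varepsilon$ of their Theorem 5, without an expectation, from the same number of cascades. Our dependence on $\varepsilon$ is $\varepsilon^{-4}$ rather than $\varepsilon^{-2}$, but we save a factor $n^6/(k\gamma)^2$.

### 3.3. IMS with a Near-Optimal Number of Samples

Algorithm 1 needs accuracy about $1/n$ because its one-sided errors add up over the nodes. We now substitute essentially unbiased estimates into $P_y$, even though the resulting chain weights may be negative. Accuracy about $1/\sqrt n$ then suffices. We need one further assumption.

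**Assumption 2.** *For some $\Gamma\le1/2$, $q_u\le\Gamma$ for all $u\in V$.*

Set $\rho=\varepsilon/12$, $L=\ln(4/\alpha)$, $M=\lceil\frac n{\rho k}\ln\frac1\rho\rceil$ and $M'=3M+6\ln n$. Further set
$$N=\bigl\lceil K\alpha^{-4}\rho^{-4}L\,(n+nk\Gamma+kM')\bigr\rceil,\qquad\ell=\bigl\lceil K\alpha^{-2}(M+1/\gamma)\ln(nN/\delta)\bigr\rceil.$$
A *block* consists of $4\ell$ fresh cascades. From one block we compute the downward closed family $\mathcal F=\{R:|R|\le M,\ |I_R|\ge2\alpha\ell\}$. By Lemma 1 and a union bound, with probability $1-\delta/6$ all $R$ with $|R|\le M$ satisfy
$$\pi(R)>\alpha\ \Longrightarrow\ R\in\mathcal F\ \Longrightarrow\ \pi(R)\ge\alpha/4\ \Longrightarrow\ \sum_bq_br_b(R)\le L.\tag{1}$$
The analysis fixes such a family $\mathcal F$.

**The objective.** For $x\in\mathbb R_{\ge0}^V$, write $x(R)=\sum_{u\in R}x_u$ and $\psi(R)=\mathbf 1[R\in\mathcal F]e^{-x(R)}$. Note that $\psi$ is nonincreasing. Define
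$$F(x)=\sum_w\mathbb E\bigl[\mathbf 1[R_w\in\mathcal F](1-e^{-x(R_w)})\bigr],\qquad g(S)=\sum_w\mathbb E\bigl[\psi(R_w)\bar\chi_S(R_w)\bigr].$$
Then $g_u=g(\{u\})$ equals $\partial F/\partial x_u$. Put $g_{\max}=\max_ug_u$ and $\bar g=g_{\max}+\mathrm{OPT}/k\ge1$. For a fixed $u$, let $\mathrm{val}(R)=\mathbf 1[u\in R]\psi(R)$ and
$$\Psi(y)=\sum_w\sum_{C:\,C_0=\{w\}}P_y(C)\,\mathrm{val}(C_m).$$
We have $\Psi(h)=g_u$, and $\Psi$ reads each $y_a$ only on $\mathcal F$.

**The estimator.** In a block, do the following independently for each node $a$. Choose uniformly a cascade $i_a$ in which $a$ is a seed, and a set $\Omega_a$ of $\ell$ cascades in which it is not. Put
$$W_a(R)=\frac{(\ell+1)\,\chi_{O_{i_a}}(R)}{1+\sum_{i\in\Omega_a}\chi_{O_i}(R)},$$
or $W_a=0$ if the choice is impossible. Given $N$ blocks with functions $W^1,\dots,W^N$, the *basic estimate* of $g_u$ is the average of $\Psi\bigl((W_a^{\iota(a)})_a\bigr)$ over all injections $\iota:V\to[N]$. This is a U-statistic in the sense of Hoeffding (1948).

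> **Algorithm 2: IMS by signed gradient estimates**
>
> 1. Compute $\mathcal F$. Set $x_u=\rho k/n$ for all $u$, $\beta=\rho/(2\ln(n/\rho))$ and $\tau=\lceil2\beta^{-1}\ln(n/\rho)\rceil$.
> 2. Repeat for $\tau\lceil1/\beta\rceil$ rounds.
>    - Take $\lceil K\ln(n\tau/(\beta\delta))\rceil$ fresh batches of $N$ blocks. For every $u$, let $\hat g_u$ be the median of their basic estimates at $x$.
>    - Multiply $x_u$ by $1+\beta$ for all $u$ with $\hat g_u\ge(1-\rho)\max_v\hat g_v$. If this would give $x(V)\ge k$, use instead the factor that gives $x(V)=k$, and leave the loop.
> 3. Let $T$ consist of $k$ independent draws from the distribution $x/x(V)$.
> 4. Return $S^A=\mathrm{Complete}(T)$.

We first control signed chain weights. For $y:\mathcal F\to\mathbb R$ and $R\in\mathcal F$, let $\|y\|_R$ be the maximum of
$$\sum_{i=1}^s|y(Z_{i-1})-y(Z_i)|+|y(Z_s)|$$
over all $s\geq 0$ and $R=Z_0\subseteq\dots\subseteq Z_s$ in $\mathcal F$. Write $\|y\|=\|y\|_\emptyset$.

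Along one such sequence, the displayed sum is the $\ell_1$-norm of the coefficients of $y$ in the basis of step functions $\mathbf 1[i\le j]$. This basis is closed under products, so $\|yy'\|\le\|y\|\|y'\|$. A nonincreasing function with values in $[0,1]$ has norm at most $1$. A nondecreasing function with values in $[0,z]$ has norm at most $2z$.

**Lemma 8.** *For every $w$, the sum of $|P_y(C)|$ over the chains in $\mathcal F$ that start at $\{w\}$ is at most $\prod_a\|y_a\|$.*

*Proof.* Fix a prefix $C_0,\dots,C_j$. Sum, over all its continuations, the absolute product of the factors of nodes outside $C_j$. We show by downward induction on $|C_j|$ that this sum is at most $\prod_{a\notin C_j}\|y_a\|_{C_{j-1}}$. Split the sum according to the set of nodes added next, where the empty set means that the chain ends. The induction hypothesis and $|y_a(C_j)|\le\|y_a\|_{C_j}$ bound it by
$$\prod_{a\notin C_j}\bigl(|y_a(C_{j-1})-y_a(C_j)|+\|y_a\|_{C_j}\bigr)\le\prod_{a\notin C_j}\|y_a\|_{C_{j-1}}.$$
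Take $j=0$ and use $|y_w(\emptyset)|\le\|y_w\|$. ∎

The functions $W_a$ share cascades and are dependent. We dominate their covariance by that of separate perturbations $\omega$ at single nodes. These are described by two finite measures.

- Under $\nu_a^1$, pick $b\in V$ with weight $q_b$. Independently draw a copy $A$ of $B_b$ and a function $\phi$ with $\|\phi\|\le1$, whose law depends only on $(a,b)$. Put $\omega=h_a\bar\chi_A\phi$.
- Under $\nu_a^2$, do the same with one more index $b=0$, which has weight $1$ and $A=V$. Also draw independent copies $B,B'$ of $B_a$. Put $\omega=(\chi_B-\chi_{B'})\bar\chi_A\phi$.

**Lemma 9.** *There are random functions $\tilde W_a$ on $\mathcal F$ with $\mathbb E\tilde W_a=h_a$, all equal to the $W_a$ with probability at least $1-1/(8N)$, and there are laws for $\phi$, such that all linear functionals $G_a$ satisfy*
$$\mathbb E\Bigl(\sum_aG_a(\tilde W_a-h_a)\Bigr)^2\le K\alpha^{-4}\sum_a\int G_a(\omega)^2\,d(\nu_a^1+\nu_a^2).$$

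*Proof.* **Construction.** Generate cascade $i$ from independent copies $B_{i,b}$ of the sets $B_b$. Put $A_{i,b}=B_{i,b}$ if $b\in X_i$, and $A_{i,b}=\emptyset$ otherwise. If the choice of $(i_a,\Omega_a)$ is impossible, choose it uniformly subject only to $i_a\notin\Omega_a$ and $|\Omega_a|=\ell$. By symmetry, $(i_a,\Omega_a)$ is then uniformly distributed. Let $\mathcal Y_b$ collect the indicators $\mathbf 1[b\in X_i]$, the sets $B_{i,b}$ and the pair $(i_b,\Omega_b)$. The $\mathcal Y_b$ are independent.

Fix $a$. Let $B=B_{i_a,a}$, $z_i=\prod_{b\ne a}\chi_{A_{i,b}}$ and $s=\sum_{i\in\Omega_a}z_i$. Define
$$\mu=z_{i_a}\frac{\ell+1}{1+s}+(1-z_{i_a})\mathbf 1[s=0],\qquad\tilde W_a=\chi_B\,\mu.$$
By (1), each $z_i(R)$ with $R\in\mathcal F$ equals $1$ with probability at least $\alpha/4$. So a sum of at least $\ell-1$ of the $z_i$ is at least $\alpha\ell/16$ on all of $\mathcal F$, except with probability
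$$\zeta=(n+1)^Me^{-\alpha\ell/80}\le\min\{\ell^{-3},1/(24nN)\}.$$
The choice of $(i_a,\Omega_a)$ is impossible with probability at most $e^{-4\gamma\ell}+e^{-\ell/5}\le1/(12nN)$. If it is possible and $s\ge1$ on $\mathcal F$, then $\tilde W_a=W_a$. A union bound over $a$ gives the claimed probability.

Now condition on $(\mathcal Y_b)_{b\ne a}$ and on the set $\Omega_a\cup\{i_a\}$, in which $i_a$ is uniform. Suppose $j$ of its members have $z_i(R)=1$. If $j=0$, then $\mu(R)=1$. Otherwise $\mu(R)$ is $(\ell+1)/j$ with probability $j/(\ell+1)$, and $0$ with the remaining probability. As $B$ is independent of $\mu$ and of the conditioning,
$$\mathbb E[\tilde W_a\mid(\mathcal Y_b)_{b\ne a}]=h_a.\tag{2}$$

**Separating the nodes.** Let $f_a=G_a(\tilde W_a-h_a)$, and decompose it by Lemma 2 in the variables $\mathcal Y_b$. By (2), $f_{a,D}=0$ unless $a\in D$. Orthogonality and the Cauchy–Schwarz inequality give
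$$\mathbb E\Bigl(\sum_af_a\Bigr)^2\le\sum_a\sum_D|D|\,\mathbb Ef_{a,D}^2=\sum_a\Bigl(\operatorname{Var}f_a+\sum_{b\ne a}\mathbb E\operatorname{Var}_{\mathcal Y_b}f_a\Bigr).$$
Given $(i_a,\Omega_a)$, the variable $f_a$ is a function of the independent sets $B$ and $A_{i,b}$, $b\ne a$, and its law does not depend on $(i_a,\Omega_a)$. By Lemma 2 again, each of the two terms in the last parentheses is at most
$$\mathbb E\operatorname{Var}_Bf_a+\sum_{b\ne a}\ \sum_{i\in\Omega_a\cup\{i_a\}}\mathbb E\operatorname{Var}_{A_{i,b}}f_a.\tag{3}$$

**Bounding (3).** The first term equals $\frac12\mathbb EG_a((\chi_B-\chi_{B'})\bar\chi_V\mu)^2$. Changing $A_{i,b}$ from $\emptyset$ to $A$ changes $\mu$ by $-\bar\chi_A\phi_{i,b}$. Here $\phi_{i,b}=\Delta_i\prod_{b'\ne a,b}\chi_{A_{i,b'}}$, where, with $s_i=s-z_i$,
$$\Delta_{i_a}=\frac{\ell+1}{1+s}-\mathbf 1[s=0],\qquad\Delta_i=-\frac{z_{i_a}(\ell+1)}{(1+s_i)(2+s_i)}-(1-z_{i_a})\mathbf 1[s_i=0]\quad(i\in\Omega_a).$$
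A variance is at most the mean square distance to any fixed value. So the $(i,b)$ term of (3) is at most
$$q_b\,\mathbb EG_a(\chi_B\bar\chi_A\phi_{i,b})^2=q_b\,\mathbb EG_a(h_a\bar\chi_A\phi_{i,b})^2+\tfrac{q_b}2\,\mathbb EG_a((\chi_B-\chi_{B'})\bar\chi_A\phi_{i,b})^2,$$
where $A$ is a copy of $B_b$, and $A,B,B',\phi_{i,b}$ are independent.

The functions $z_i,s,s_i$ are nonincreasing. Hence $\|\mu\|$ and $\|\phi_{i,b}\|$ are always $O(\ell)$. Except with probability $\zeta$, the norms $\|\mu\|$ and $\|\phi_{i_a,b}\|$ are $O(1/\alpha)$. Likewise, for each $i\in\Omega_a$, $\|\phi_{i,b}\|=O(1/(\alpha^2\ell))$ except with probability $\zeta$. Since $\zeta\le\ell^{-3}$, both $\mathbb E\|\mu\|^2$ and $\sum_i\mathbb E\|\phi_{i,b}\|^2$ are $O(\alpha^{-4})$.

For $b\in V\setminus\{a\}$, let $\phi$ be $\phi_{i,b}/\|\phi_{i,b}\|$, with the index $i$ and the outcome weighted by $\|\phi_{i,b}\|^2$. For $b=0$, do the same with $\mu$. For $b=a$, let $\phi=0$. These laws give the claimed inequality. ∎

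A perturbation with index $b$ has an effect of order $g(A)$, where $A$ is a fresh copy of $B_b$. This can far exceed $g_{\max}$. The next lemma shows that it does so for few $b$.

**Lemma 10.** *Let $b\in V$ and $R\subseteq V$.*

1. *Given that $B_b$ meets $R$, or given that it misses $R$, the mean of $\sigma(B_b)$ is at most $3\,\mathrm{OPT}$.*
2. *If $R\in\mathcal F$, then $\sum_bq_b\,\mathbb E[g(B_b)\bar\chi_{B_b}(R)]\le(4L+3k\Gamma)\bar g$.*

*Proof.* Reveal the memberships of the nodes of $R$ in $B_b$ until one is found. This shows that, under either condition, $B_b$ is stochastically contained in an unconditioned copy together with one node. Both $\sigma$ and $g$ are monotone and subadditive. So conditioning raises their means by at most $\mathrm{OPT}$ and $g_{\max}$, respectively.

In a live-edge graph independent of $B_b$, a node reachable from $B_b$ is reachable from $b$, or from $B_b\setminus\{b\}$ by a path avoiding $b$. Each kind accounts for at most $\sigma(\{b\})$ nodes in expectation. Hence $\mathbb E\sigma(B_b)\le2\,\mathrm{OPT}$, which proves the first claim.

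For the second, put $e_b=\mathbb Eg(B_b)=\sum_w\mathbb E[\psi(R_w)r_b(R_w)]$. Let $H$ consist of the $k$ nodes with the largest $e_b$. For $Y=Y_H(R_w)$, Lemma 4 gives
$$\mathbb EY^+\le\mathbb E(e^Y-1)^+\le\mathbb E(1-e^Y)^+\le\Pr[H\cap R_w\ne\emptyset].$$
Since $\sum_{b\in H}r_b(R_w)=2Y+3|H\cap R_w|$, we obtain $\sum_{b\in H}e_b\le2\sigma(H)+3kg_{\max}\le3k\bar g$. In particular, $e_b\le3\bar g$ outside $H$. By (1), the sum in the second claim is at most
$$\sum_bq_br_b(R)(e_b+g_{\max})\le4L\bar g+\Gamma\sum_{b\in H}e_b\le(4L+3k\Gamma)\bar g.\qquad∎$$

**Lemma 11.** *For fixed $x$ and $u$, the basic estimate is within $\rho^2\bar g/8$ of $g_u$ with probability at least $3/4$.*

*Proof.* Let $\tilde g$ be the basic estimate formed from $\tilde W$ instead of $W$. The two agree with probability at least $7/8$. By multilinearity, $\mathbb E\tilde g=g_u$. By Chebyshev's inequality, it suffices to prove $\operatorname{Var}\tilde g\le\rho^4\bar g^2/512$.

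**Step 1: expansion.** Write $\tilde W^i=h+\xi^i$. For $Q\subseteq V$ and $\omega=(\omega_a)_{a\in Q}$, let $\Psi_Q(\omega)$ be the value of $\Psi$ when $h_a$ is replaced by $\omega_a$ for each $a\in Q$. Let $D_d(\xi^1,\dots,\xi^d)$ be the sum of $\Psi_{\{a_1,\dots,a_d\}}(\xi^1_{a_1},\dots,\xi^d_{a_d})$ over all tuples of distinct nodes. With $(N)_d=N!/(N-d)!$,
$$\tilde g-g_u=\sum_{d=1}^n\frac1{(N)_d}\sum_{i_1<\dots<i_d}D_d(\xi^{i_1},\dots,\xi^{i_d}).$$
The summands are orthogonal, so $\operatorname{Var}\tilde g=\sum_d\mathbb ED_d^2/(d!\,(N)_d)$. Apply Lemma 9 to the $d$ arguments of $D_d$ in turn. Since $(N)_d\ge(N/2)^d$,
$$\operatorname{Var}\tilde g\le\sum_{d\ge1}\Bigl(\frac K{\alpha^4N}\Bigr)^d\sum_{|Q_1|+|Q_2|=d}\ \int\Psi_Q(\omega)^2\prod_{a\in Q_1}d\nu_a^1\prod_{a\in Q_2}d\nu_a^2,\tag{4}$$
where $Q$ is the disjoint union of $Q_1$ and $Q_2$.

**Step 2: two bounds on $|\Psi_Q(\omega)|$.** Fix $\omega$. It is specified by $A_a,\phi_a$ for $a\in Q$, and by $B_a,B_a'$ for $a\in Q_2$. Draw $B_a$ for all $a\notin Q_2$. By multilinearity, $\Psi_Q(\omega)=\mathbb E\Psi(y)$, where
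$$y_a=\chi_{B_a}\ \ (a\notin Q),\qquad y_a=\chi_{B_a}\bar\chi_{A_a}\phi_a\ \ (a\in Q_1),\qquad y_a=\omega_a\ \ (a\in Q_2).$$
By Lemma 8, the chains in $\mathcal F$ from each root $w$ have total absolute weight at most $4^d$.

Consider a chain of nonzero weight, ending at $R$. Then $w\notin Q$, because $y_a(\emptyset)=0$ for $a\in Q$. Also, every $A_a$ meets $R$. If $a\in Q_2$ enters the chain, one of $B_a,B_a'$ meets the preceding set. If it does not enter, exactly one of them misses $R$. So after swapping the names $B_a,B_a'$ on some subset of $Q_2$, the following hold:

- $B_a$ misses $R$ for every $a\notin R$;
- for every $a\in R\setminus(Q_1\cup\{w\})$, the set $B_a$ meets the set of the chain that precedes the entry of $a$;
- $B_a'$ meets $R$ for every $a\in Q_2$ (recall that $a\in B_a'$).

The first two properties say that $R=R_{\{w\}\cup J}$ in the live-edge graph $(B_a)_{a\in V}$, where $J=Q_1\cap R$. Therefore
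$$|\Psi_Q(\omega)|\le4^d\sum_w\sum_{\text{swaps}}\sum_{J\subseteq Q_1}\mathbb E\Bigl[\mathrm{val}(R)\prod_{a\in Q}\bar\chi_{A_a}(R)\prod_{a\in Q_2}\bar\chi_{B_a'}(R)\Bigr],\quad R=R_{\{w\}\cup J}.\tag{5}$$

Next, let $R'$ be the last set of the chain that is disjoint from $Q$. Its nodes reach $w$ by live paths avoiding $Q$. Some $y_a$ with $a\in Q$ is nonzero on a subset of $R'$: take a first node of $Q$ to enter, or any node of $Q$ if none enters. For this node, $A_a$ meets $R'$, and so does $B_a\cup B_a'$ if $a\in Q_2$. If $Q_2=\emptyset$, then moreover $R'\subseteq R_w\subseteq R$, so $\mathrm{val}(R)\le\psi(R_w)$. Summing over $w$ yields
$$|\Psi_Q(\omega)|\le4^d\cdot\begin{cases}\sum_{a\in Q}g(A_a)&\text{if }Q_2=\emptyset,\\[2pt] \sum_{a\in Q_1}\sigma(A_a)+\sum_{a\in Q_2}\bigl(\sigma(B_a)+\sigma(B_a')\bigr)&\text{otherwise.}\end{cases}\tag{6}$$

**Step 3: integration.** We bound $\Psi_Q^2$ by the product of (5) and (6). Swaps preserve both the measure and (6), so they cost a factor of at most $2^d$. In each remaining term, $(B_a)_{a\in V}$ is an ordinary live-edge graph, independent of all $A_a$ and $B_a'$.

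For $R\in\mathcal F$, each factor $\bar\chi_{A_a}(R)$ integrates to at most $L+1$ by (1). Each factor $\bar\chi_{B_a'}(R)$ integrates to $r_a(R)$. Lemma 10 handles the additional weight from (6). This includes the weight $\sigma(B_a)$: given the other sets of the live-edge graph, $R$ depends on $B_a$ only through whether $B_a$ meets one fixed set. So the integral in (4) is at most
$$(KL)^d\sum_w\sum_{J\subseteq Q_1}\begin{cases}(1+k\Gamma)\,\bar g\ \mathbb E\,\mathrm{val}(R)&\text{if }Q_2=\emptyset,\\[2pt] \mathrm{OPT}\cdot\mathbb E\bigl[\mathrm{val}(R)\prod_{a\in Q_2}r_a(R)\bigr]&\text{otherwise.}\end{cases}$$

**Step 4: summation.** Fix the sizes $d_1=|Q_1|$ and $d_2=|Q_2|$. Since $\psi$ is nonincreasing, $\mathrm{val}(R_{\{w\}\cup J})\le\sum_{z\in\{w\}\cup Q_1}\mathrm{val}(R_z)$. As $\sum_z\mathbb E\,\mathrm{val}(R_z)=g_u$, we get
$$\sum_{|Q_1|=d_1}\sum_w\sum_{J\subseteq Q_1}\mathbb E\,\mathrm{val}(R)\le2^{d_1}(d_1+1)\,n^{d_1}g_u.$$
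For $d_2\ge1$, the sum of $\prod_{a\in Q_2}r_a(R)$ over $Q_2$ is at most $n^{d_2-1}\sum_ar_a(R)$. By Lemma 4, $\Pr[Y_V(R)>3\ln n]\le n^{-3}$. Since $|R|\le M$ on $\mathcal F$,
$$\mathbb E\Bigl[\mathrm{val}(R)\sum_ar_a(R)\Bigr]\le M'\,\mathbb E\,\mathrm{val}(R)+n^{-2}.$$
Substitute these bounds into (4), and use $\mathrm{OPT}\le k\bar g$ and $\bar g\ge\max\{g_u,1\}$. This gives
$$\operatorname{Var}\tilde g\le\Bigl(1+k\Gamma+\frac{kM'}n\Bigr)\bar g^2\sum_{d\ge1}\Bigl(\frac{KLn}{\alpha^4N}\Bigr)^d.$$
The constant here does not depend on the constant in the definition of $N$. Choosing the latter large enough makes the right side at most $\rho^4\bar g^2/512$. ∎

**Theorem 2.** *Under Assumptions 1 and 2, let $k\ge\frac3c\ln\frac3\delta$. Algorithm 2 uses*
$$(1+k\Gamma)\,\frac n\gamma\cdot\mathrm{poly}\bigl(\ln n,\,1+c,\,1/\varepsilon,\,1/\delta\bigr)$$
*cascades. With probability at least $1-\delta$, it satisfies $\mathbb E\,\sigma(S^A)\ge\frac{1-1/e-\varepsilon}{1+2c}\mathrm{OPT}$, where the expectation is over lines 3 and 4.*

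*Proof.* Assumption 1 gives $n/k\le c/\gamma$. Up to the stated polynomial factor, $\ell$ is therefore at most $1/\gamma$, $N$ is at most $(1+k\Gamma)n$, and the number of batches is at most $1$. This proves the sample bound.

Each round uses fresh cascades. By Lemmas 11 and 1, with probability $1-\delta/3$, property (1) holds and every median is within $\rho^2\bar g/8$ of the true derivative. Assume so. Put
$$\lambda=\sum_w\Pr[R_w\notin\mathcal F],\qquad\mathrm{gap}(x)=\mathrm{OPT}-\lambda-F(x).$$
From $\bar\chi_{S^*}(R)\le1-e^{-x(R)}+e^{-x(R)}|S^*\cap R|$ we get $\mathrm{gap}(x)\le kg_{\max}$. We claim that the final gap is at most $(1/e+5\rho)\mathrm{OPT}$.

The gap and all $g_u$ are nonincreasing during the loop. So the claim holds if $g_{\max}<\rho\,\mathrm{OPT}/k$ at any time. Otherwise $\bar g\le2g_{\max}/\rho$ throughout, and all errors are at most $\rho g_{\max}/4$. Then every $u$ with $g_u\ge(1-\rho/2)g_{\max}$ is updated, and every updated $u$ has $g_u\ge(1-2\rho)g_{\max}$.

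In any $\tau$ consecutive full rounds, $g_{\max}$ falls by a factor $1-\rho/2$. Indeed, otherwise the final maximizer would be updated $\tau$ times, and its coordinate would exceed $k$. Since $\rho\le g_{\max}\le n$, this cannot happen $\lceil1/\beta\rceil$ times. Hence the loop ends with $x(V)=k$.

Consider an update from $x$ to $x+z$, where $z\le\beta x$. If $x(R)\le2\ln(n/\rho)$, then $z(R)\le\rho$ and $1-e^{-z(R)}\ge(1-\rho)z(R)$. The other sets contribute at most $\rho^2\le\rho g_{\max}$ to each $g_u$. Hence
$$F(x+z)-F(x)\ge(1-\rho)(1-3\rho)\,z(V)\,g_{\max}\ge(1-4\rho)\frac{z(V)}k\,\mathrm{gap}(x).$$
The increments $z(V)$ total $(1-\rho)k$. So the final gap is at most $e^{-1+5\rho}\mathrm{OPT}\le(1/e+5\rho)\mathrm{OPT}$, as claimed.

Finally, $T$ misses a set $R$ with probability at most $e^{-x(R)}$. By (1), a set outside $\mathcal F$ has $\pi(R)\le\alpha$ or $|R|>M$. In the second case, $e^{-x(R)}\le\rho$ by the initialization. Thus
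$$\mathbb E\,\sigma^+(T)\ge F(x)+(1-\rho)\lambda\ge(1-\rho)\bigl(\mathrm{OPT}-\mathrm{gap}(x)\bigr)\ge\bigl(1-1/e-\tfrac\varepsilon2\bigr)\mathrm{OPT}.$$
Lemma 5 completes the proof. ∎

## 4. A Lower Bound under the IC Model

We construct groups of candidate seeds. Influence adds up within a good group and overlaps completely within a bad one, but a single candidate behaves identically in both. The type of a group shows only in the rare cascades that seed two of its candidates, or through many very weak edges. Background activations mask both signals.

**Theorem 3.** *For every $c>0$ and $\kappa\in(0,1)$ there is a constant $C$ such that the following holds. Let $C\ln n\le k\le n/C$ and $0<\gamma\le ck/n$. There is a product seed distribution with all $q_u\in[\gamma,ck/n]$ under which any algorithm that achieves $\mathbb E\,\sigma(S^A)\ge\kappa\,\mathrm{OPT}$ on every network needs at least $n/(C\gamma)$ cascades. The expectation is over the cascades and the algorithm. The algorithm may know $q$ and observe entire cascades.*

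Assumption 1 forces $\gamma\le ck/n$, so every admissible $\gamma$ is covered.

*Proof.* Let $s=\lceil100/\kappa\rceil$, $m=\lceil k/s\rceil$ and $D=\lfloor n/(40sk)\rfloor$. For large $C$, we have $m\le2k/s$ and $D\ge s$. Implicit constants below depend only on $c$ and $s$. An edge *of rate $\theta$* has probability $1-e^{-\theta}$, and a *sure* edge has probability $1$.

**The networks.** There are three kinds of components.

- There are $sk$ *hubs*. Each has sure edges to its own $\lfloor n/(2sk)\rfloor-1$ leaves.
- There are $\lfloor n/8\rfloor$ *noise pairs* $(z,z')$. Each has a sure edge from $z$ to $z'$, and an edge of rate $1/(sk)$ from $z'$ to every hub.
- There are $m$ *groups*, each with $2s^2$ *heads*. Every head has sure edges to $D$ *private relays* of its own, and to $D$ *shared relays* common to its group.

These use at most $n/2$, $n/4$ and $n/4$ nodes, respectively. The remaining nodes are isolated. Each group is *good* independently with probability $1/s$, and *bad* otherwise. Edges of rate $\theta=1/(kD)$ go to every hub from each private relay of a good group and from each shared relay of a bad group. Nodes of noise pairs have $q_u=ck/n$, and all other nodes have $q_u=\gamma$.

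**Influence spreads.** By Lemma 1, with probability at least $0.9$ the good groups contain at least $k$ heads. Seeding $k$ of them activates each hub with probability $1-1/e$. The hubs and leaves number at least $n/4$, so $\mathbb E\,\mathrm{OPT}\ge n/8$.

Now let $|S|\le k$, and let $\Lambda(S)$ count the heads of good groups in $S$. Sure edges alone take $S$ to at most $n/s$ nodes. The total rate into each hub is at most
$$\frac{\Lambda(S)}k+\frac mk+k\theta+\frac1s\le\frac{\Lambda(S)}k+\frac4s.$$
The four terms account for good heads, shared relays, seeded relays and noise pairs. Hence
$$\sigma(S)\le n\Lambda(S)/k+5n/s.\tag{7}$$

**Indistinguishability.** Let $\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2\le2$ be the squared Hellinger distance. It is subadditive over products and does not increase under a common map, and $\mathsf H$ bounds the total variation distance. For Poisson laws with means $\lambda$ and $\lambda'$, it is at most $(\lambda-\lambda')^2/\min\{\lambda,\lambda'\}$.

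Compare two networks that differ only in the type of group $j$, and condition on the seed set. In both networks, the cascade is the same function of $2sk$ independent Poisson variables, two for each hub. An inactive hub becomes active at time $\tau\in\{1,2\}$ exactly when its $\tau$-th variable is positive. The mean of that variable is the total rate from the nodes first active at time $\tau-1$.

Suppose that $x$ heads and $y$ relays of group $j$ are seeds. Then corresponding means $\lambda,\lambda'$ differ by at most $\theta\bigl(y+D(x-1)^+\bigr)$. We have $\mathbb Ey=O(\gamma D)=O(1)$, so $\mathbb Ey^2=O(\gamma D)$. Also $\mathbb E((x-1)^+)^2\le\mathbb E[x(x-1)]=O(\gamma^2)$. Therefore
$$\mathbb E(\lambda-\lambda')^2=O\Bigl(\frac\gamma{k^2D}+\frac{\gamma^2}{k^2}\Bigr)=O\Bigl(\frac\gamma{nk}\Bigr).$$

Consider the number of noise pairs in which $z'$ is a seed, and the number in which only $z$ is a seed. Each is binomial with mean at least $ck/20$. Since $k\ge C\ln n$, both are at least $ck/40$ except with probability $n^{-2}$. In that case all Poisson means are at least $c/(40s)$. The exceptional event is independent of $(x,y)$, and it matters only if $x+y>0$, which has probability at most $n\gamma$. So for one cascade,
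$$\mathsf H^2\le2sk\cdot\frac{40s}c\cdot O\Bigl(\frac\gamma{nk}\Bigr)+2n^{-2}\cdot n\gamma=O(\gamma/n).$$
With fewer than $n/(C\gamma)$ cascades and large $C$, the total variation distance is thus at most $1/s$. This remains true after averaging over the types of the other groups.

**Conclusion.** Let $n_j\le2s^2$ be the number of heads that the algorithm selects in group $j$. Then $\mathbb E[n_j\mid j\text{ is good}]\le\mathbb En_j+2s$. Hence
$$\mathbb E\Lambda(S^A)\le\frac1s(k+2sm)\le\frac{5k}s.$$
By (7), $\mathbb E\,\sigma(S^A)\le10n/s\le\kappa n/10<\kappa\,\mathbb E\,\mathrm{OPT}$. So the algorithm misses the ratio $\kappa$ on at least one network. ∎

## 5. Conclusion and Future Work

We reduced the number of cascades needed for polynomial-time IMS on arbitrary IC networks from $\tilde O(n^8/(k^2\gamma^3))$ to $\tilde O(n^2/\gamma)$. For seeding probabilities in $[\gamma,ck/n]$ and $C\ln n\le k\le\sqrt n$, we showed that the sample complexity of constant approximation is $\tilde\Theta(n/\gamma)$.

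Three questions remain open. First, Algorithm 2 sums over exponentially many signed chains, and we do not know whether $\tilde O(n/\gamma)$ cascades suffice in polynomial time. Second, the bounds differ by the factor $1+k\Gamma$ outside the range above. This factor comes only from the $k$ exceptional nodes in Lemma 10, and an estimator that adjusts for whether they were seeded might remove it. Third, we have not optimized the dependence on $\varepsilon$ and $\delta$.
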